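\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{thm-restate}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\psd}{\mathrm{psd}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}

\title{Sharp simultaneous lower bounds of Lehner type\\ for matrix-valued GUE sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X_1,\ldots,X_n$ be independent $M\times M$ GUE matrices with entries of variance $1/M$, and let $s_1,\ldots,s_n$ be a free semicircular family. For positive semidefinite coefficients of size at most $M$, Collins and Yamagishi bounded the expected right edge and norm of $\sum_iA_i\otimes X_i$ from above in terms of Lehner's free edge. We study how far such bounds can be reversed, simultaneously for all coefficients of all sizes. Put
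\[
\theta_+=\inf_A\frac{\lmax(\sum_iA_i\otimes X_i)}{\|\sum_iA_i\otimes s_i\|},
\qquad
\theta_*=\inf_A\frac{\|\sum_iA_i\otimes X_i\|}{\|\sum_iA_i\otimes s_i\|},
\]
where the Hermitian matrices $A_i$ may depend on $X_1,\ldots,X_n$. If $n=M^{\alpha+o(1)}$ and $2/(k+1)<\alpha<2/k$ for an integer $k\ge1$, we prove that, in probability,
\[
\theta_+\to\cos\frac{\pi}{k+1},\qquad \theta_*\to\cos\frac{\pi}{k+2}.
\]
For $3\le n\le M$, and in particular for fixed $n\ge3$, both $1-\theta_+$ and $1-\theta_*$ are of exact order $(\log n/\log M)^2$ with high probability. The asymptotic constant is $\pi^2/8$ when $(\log M)^8\le n=M^{o(1)}$. These statements remain true when the infima are restricted to positive semidefinite coefficients. The lower bounds use the near-orthogonality of Wick words of length at most $k$ when $n^k$ is below $M^2$ by a polylogarithmic factor. The matching examples for the two cosine limits come from an analogue of the Moore bound for graphs.
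\end{abstract}

\section{Introduction}

Large independent GUE matrices behave like a free semicircular family. Voiculescu proved this for traces of polynomials~\cite{Voi}, and Haagerup and Thorbj\o rnsen proved it for their norms~\cite{HT05}. The second result is obtained from linear pencils with matrix coefficients, and much later work has asked how large those coefficients may be. Here the two directions of the comparison differ. The upper bound by the free norm can fail for very large coefficients~\cite{Pisier}. For a fixed number of matrices, the lower bound holds for coefficients of any size, because the limiting $C^*$-algebra is exact; see~\cite{BC,CGVvH}. Our purpose is to determine the loss in this lower bound.

Let $X_1,\ldots,X_n$ be independent $M\times M$ GUE matrices with $\E|(X_i)_{ab}|^2=1/M$. Let $s_i=l_i+l_i^*$, where the $l_i$ are the creation operators on full Fock space. For Hermitian $A_0,\ldots,A_n\in M_N(\C)$ we write
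\[
A(X)=\sum_{i=1}^nA_i\otimes X_i,\qquad
H_M=A_0\otimes I+A(X),\qquad
\eta(Z)=\sum_{i=1}^nA_iZA_i,\qquad \sigma=\|\eta(I)\|^{1/2},
\]
and we define $A(s)$ in the same way. Let $\rho_+$ and $\rho_*$ be the right edge and the norm of $A_0\otimes I+A(s)$. Collins and Yamagishi~\cite{CY} give the following dual form of Lehner's formula~\cite{Lehner}: for $t\ge0$,
\begin{equation}\label{eq:dual}
\rho_+(t):=\lmax\bigl(A_0\otimes I+tA(s)\bigr)
=\max_{C\succeq0,\ \Tr C=1}\Bigl\{\Tr(A_0C)+2t\Tr\bigl(E_C^{1/2}\bigr)\Bigr\},
\end{equation}
where $E_C=C^{1/2}\eta(C)C^{1/2}$ and $\Tr(E_C^{1/2})\le\sigma$. For $A_1,\ldots,A_n\succeq0$ and $M\ge N$, they prove
\[
\E\lmax(H_M)\le\rho_++6\sigma\sqrt{nN/M},\qquad
\E\|H_M\|\le\rho_*+9\sigma\sqrt{nN/M},
\]
and they give no converse. Their argument bounds $\E\lmax(H_M)$ by $\E\rho_+(t)$, where $t$ is the norm of one rectangular Gaussian matrix that does not involve the coefficients. This suggests looking for a converse of the same form. For which $t$ does
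\begin{equation}\label{eq:converse}
\lmax(H_M)\ge\rho_+(t)
\end{equation}
hold for all coefficients at once?

To answer this, define
\[
\theta_+=\inf_A\frac{\lmax(A(X))}{\|A(s)\|},\qquad
\theta_*=\inf_A\frac{\|A(X)\|}{\|A(s)\|},
\]
with infima over all $N$ and all nonzero Hermitian families $(A_1,\ldots,A_n)$. Define $\theta_+^{\psd}$ and $\theta_*^{\psd}$ by restricting to $A_i\succeq0$. The smallest of these four random variables is $\theta_+$, and the largest is $\theta_*^{\psd}$. By Lemma~\ref{lem:drift}, a number $t\ge0$ satisfies \eqref{eq:converse} for all coefficients exactly when $t\le\theta_+$. The number $1/\theta_*$ is the completely bounded norm of the map $X_i\mapsto s_i$.

When $n$ is a power of $M$, the limits are step functions of the exponent, and the edge lies one step below the norm.

\begin{restatable}[Main theorem]{theorem}{mainthm}\label{thm:main}
Let $k\ge1$ be an integer, and let $n=M^{\alpha+o(1)}$ with $2/(k+1)<\alpha<2/k$. As $M\to\infty$, in probability,
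\[
\theta_+,\ \theta_+^{\psd}\longrightarrow\cos\frac{\pi}{k+1},
\qquad
\theta_*,\ \theta_*^{\psd}\longrightarrow\cos\frac{\pi}{k+2}.
\]
\end{restatable}

Thus, as $\alpha$ decreases from $2$, the limit for the norm takes the values $1/2$, $1/\sqrt2$, $(1+\sqrt5)/4$, $\sqrt3/2$, and so on. For smaller $n$ the loss tends to zero, but only at a logarithmic rate.

\begin{restatable}[The logarithmic rate]{theorem}{logthm}\label{thm:log}
There is a universal $c>0$ with the following property. Let $n=n_M$ satisfy $3\le n\le M$, and let $\theta$ be any of $\theta_+,\theta_*,\theta_+^{\psd},\theta_*^{\psd}$. With probability tending to one,
\[
c\Bigl(\frac{\log n}{\log M}\Bigr)^2\le1-\theta\le3\Bigl(\frac{\log n}{\log M}\Bigr)^2 .
\]
If moreover $(\log M)^8\le n=M^{o(1)}$, then $(1-\theta)(\log M/\log n)^2\to\pi^2/8$ in probability.
\end{restatable}

In the additive form used in~\cite{CY}, this reads as follows.

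\begin{corollary}[A fixed number of matrices]\label{cor:fixed}
Fix $n\ge3$ and put $\varepsilon_M=(\log n/\log M)^2$. With probability tending to one, all Hermitian coefficients of all sizes satisfy
\[
\lmax(H_M)\ge\rho_+-6\varepsilon_M\sigma,\qquad \|H_M\|\ge\rho_*-6\varepsilon_M\sigma,
\]
while some nonzero family with $A_0=0$ and $A_i\succeq0$, depending on $X$, satisfies $\|H_M\|\le\rho_*-\frac c2\varepsilon_M\sigma$.
\end{corollary}

\begin{proof}
By \eqref{eq:dual}, $\rho_+(t)\ge\rho_+-2(1-t)\sigma$ for $0\le t\le1$. Apply \eqref{eq:converse} with $t=1-3\varepsilon_M$ to $H_M$ and to $-H_M$. The last assertion follows from $\theta_*^{\psd}\le1-c\varepsilon_M$ and $\|A(s)\|\ge\sigma$.
\end{proof}

Both theorems use two finite-dimensional estimates. The first supplies all the lower bounds. We have not tried to reduce its power of $\log M$.

\begin{restatable}[Simultaneous lower estimate]{proposition}{lowerprop}\label{prop:lower}
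Let $M$ exceed a universal constant, let $n\ge2$ and $k\ge1$, and suppose that $\delta=(\log M)^{82}n^{k/2}/M\le1/2$. With probability at least $1-M^{-2}$,
\[
\theta_+\ge\cos\frac{\pi}{k+1}-2\delta,\qquad
\theta_*\ge\cos\frac{\pi}{k+2}-\delta .
\]
\end{restatable}

The second involves no randomness. For an arbitrary Hermitian tuple $X$, put
\[
\nu=\Bigl\|\frac1n\sum_iX_i^2\Bigr\|^{1/2},\qquad
\beta=\max\Bigl\{\Bigl\|\frac1{\sqrt n}\sum_iX_i\Bigr\|,\ \|X_1\|,\ldots,\|X_n\|\Bigr\}.
\]

\begin{restatable}[Moore-type bound]{proposition}{mooreprop}\label{prop:moore}
Let $X_1,\ldots,X_n\in M_M(\C)$ be any Hermitian matrices. If $q\ge1$ is an integer and $\delta=Mn^{-q/2}<1/4$, then
\[
\theta_*\le\frac{\nu\cos\frac{\pi}{q+1}}{1-4\delta},\qquad
\theta_*^{\psd}\le\frac{\nu\cos\frac{\pi}{q+1}+\beta n^{-1/4}}{1-4\delta}.
\]
\end{restatable}

In the regime of Theorem~\ref{thm:main}, therefore, no tuples with $\nu\le1+o(1)$ have an asymptotically larger $\theta_*$ than GUE matrices.

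Our examples use coefficients that depend on $X$, so they do not conflict with the estimates known for deterministic coefficients. In that setting, Bandeira, Cipolloni, Schr\"oder and van Handel~\cite[Corollary~2.3]{BCSvH} give a two-sided error of order $\sigma(N/M)^{1/4}\log^{3/4}(NM)$. Chen, Garza-Vargas and van Handel~\cite[Corollary~1.2]{CGVvH} prove convergence of the norm for fixed $n$ and $N=e^{o(M)}$. See also Stojnic~\cite{Stojnic} for a Gaussian comparison approach to Lehner's formula, and~\cite{BKNPW} for recent improvements of the upper bound. For bounds that hold simultaneously in the coefficients, Gerhold and Shalit~\cite{GS} treat each fixed $N$, and Pisier's net argument~\cite[Lemma~0.1]{Pisier} applies when $nN^2\ll M$.

The closest earlier work is that of Bordenave and Collins~\cite{BC}, who made exactness quantitative. For $n$ Haar unitaries and coefficients in an arbitrary $C^*$-algebra, their Theorem~1.8 bounds the expected norm below by the free norm times $1-O(\log(2n)/\log M)$. Their Theorem~1.6 is a deterministic bound of the same kind for permutation matrices with tree-like neighborhoods. Proposition~\ref{prop:lower} follows the same plan of finding a finite part of the free model inside the matrix model. In the Gaussian setting it gives the square of their rate, and our examples show that the square is optimal. We know of no earlier matching examples or exact constants. Remark~\ref{rem:unitary} gives the corresponding obstruction for unitaries.

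Section~\ref{sec:setup} fixes notation and recalls the Wick expansion. Section~\ref{sec:gram} estimates the Gram matrix of Wick words, and Section~\ref{sec:lower} deduces Proposition~\ref{prop:lower}. Section~\ref{sec:moore} proves Proposition~\ref{prop:moore}. Section~\ref{sec:edge} constructs the example for the edge and proves Theorem~\ref{thm:main}. Section~\ref{sec:log} gives a different construction, which also works for bounded $n$, and proves Theorem~\ref{thm:log}.

\section{Setup and preliminaries}\label{sec:setup}

The full Fock space $\F$ has an orthonormal basis $(e_w)$ indexed by the words in $\{1,\ldots,n\}$, and $l_ie_w=e_{iw}$. Its $j$th \emph{level} is spanned by the words of length $j$, and $\F_j$ is the sum of the levels $0,\ldots,j$. For $w=i_1\cdots i_j$ we write $l_w=l_{i_1}\cdots l_{i_j}$, and similarly for other tuples. The symbol $\tr$ denotes the normalized trace on $M_M(\C)$, and also the normalized partial trace over a tensor factor $\C^M$. ``With high probability'' means with probability tending to one as $M\to\infty$.

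For $n\le M^2$ independent GUE matrices, with high probability,
\begin{equation}\label{eq:gue}
\beta\le3,\qquad \nu\le1+O(n^{-1/2}).
\end{equation}
The first bound follows from Gaussian concentration of the GUE norm and a union bound, which also give $\E\max_i\|X_i\|^2=O(1)$. For the second, fix a unit vector $v$. By unitary invariance, $M\sum_i\|X_iv\|^2$ is a sum of $nM$ independent subexponential variables of mean one. Bernstein's inequality and a $1/4$-net of size $9^{2M}$ give $\|\frac1n\sum_iX_i^2-I\|=O(n^{-1/2})$.

\begin{lemma}[The constant coefficient]\label{lem:drift}
Let $X$ be any Hermitian tuple and let $t\ge0$. Then $\theta_+\ge t$ if and only if \eqref{eq:converse} holds for all Hermitian $A_0,\ldots,A_n$ of all sizes. The same holds for $\theta_+^{\psd}$ if $A_1,\ldots,A_n$ are required to be positive semidefinite.
\end{lemma}

\begin{proof}
Conjugation by $e_w\mapsto(-1)^{|w|}e_w$ shows that $\lmax(A(s))=\|A(s)\|$. Taking $A_0=0$ gives one implication.

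Conversely, suppose that $\theta_+\ge t$, and let $\lambda>\lmax(H_M)$. For a unit vector $v$, the matrix $\sum_i\ip v{A_iv}X_i$ has a nonnegative eigenvalue because $\theta_+\ge0$. Compressing $H_M$ to $v\otimes\C^M$ therefore gives $\lambda>\ip v{A_0v}$, so we may put
\[
A_i'=(\lambda-A_0)^{-1/2}A_i(\lambda-A_0)^{-1/2}.
\]
Then $A'(X)\preceq I$, hence $tA'(s)\preceq I$, which means $\rho_+(t)\le\lambda$. Compression and congruence both preserve positivity.
\end{proof}

It is convenient to build examples from bounded self-adjoint operators $A_i$ on a Hilbert space $\HH$. Suppose that $\psi\in\HH_0\otimes\F$ is a unit vector, where $\HH_0\subset\HH$ is finite-dimensional, and that $\ip\psi{A(s)\psi}>0$. Compressing the coefficients to $\HH_0$ gives
\begin{equation}\label{eq:test}
\theta_*\le\frac{\|A(X)\|}{\ip\psi{A(s)\psi}},\qquad
\theta_+\le\frac{\max\{\lmax(A(X)),0\}}{\ip\psi{A(s)\psi}}.
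\end{equation}
If all $A_i\succeq0$, these bounds hold for $\theta_*^{\psd}$ and $\theta_+^{\psd}$.

Define the \emph{Wick words} $W_w\in M_M(\C)$ by $W_\emptyset=I$ and
\begin{equation}\label{eq:wickrec}
X_iW_w=W_{iw}+\begin{cases}W_{w'}&\text{if }w=iw',\\0&\text{otherwise.}\end{cases}
\end{equation}
This is the rule by which $s_i$ acts on $e_w$. By induction, $W_w=\sum_D(-1)^{|D|}X_{w\setminus D}$, where $D$ runs over the sets of disjoint pairs of consecutive positions carrying equal letters. In particular, $W_w^*$ is the Wick word of the reversal of $w$.

Consider a product of normalized traces, each containing a product of one or more Wick words. A pairing $\pi$ of all the positions is \emph{admissible} if it never pairs two consecutive positions of one word. The expectation of the product is
\begin{equation}\label{eq:wick}
\sum_\pi M^{-h(\pi)},
\end{equation}
summed over the admissible pairings that pair equal letters. Here $M^{-h(\pi)}$ is the usual GUE weight~\cite[Chapter~1]{MS}. It is computed by removing the pairs, in any order, with the rules
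\[
\tr(XaXb)\longmapsto\tr(a)\tr(b)\quad\text{(a split)},\qquad
\tr(Xa)\tr(Xb)\longmapsto M^{-2}\tr(ab)\quad\text{(a merger)}.
\]
Removing two consecutive positions has weight one, so \eqref{eq:wick} follows from the formula for monomials by inclusion--exclusion over $D$.

The exponent $h(\pi)$ is twice the number of mergers. Two crossing pairs in one trace force a merger. We also have
\begin{equation}\label{eq:euler}
h(\pi)=|\pi|+\#\{\text{nonempty traces}\}-\#\{\text{cycles of }\pi\gamma\},
\end{equation}
where $|\pi|$ is the number of pairs and $\gamma$ sends each position to the next one in its trace, cyclically.

The next lemma is a crude version of the reduction of nonbacktracking paths to diagrams; compare~\cite{FS}.

\begin{lemma}[Counting admissible pairings]\label{lem:count}
Suppose there are $b$ words in total, each of length at most $k$, where $k\ge1$. At most $(bk)^{12h+8b}$ admissible pairings have $h(\pi)=h$. Consequently, if $2(bk)^{12}\le M$, then for every integer $h_0\ge0$,
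\begin{equation}\label{eq:tail}
\sum_{\pi\text{ admissible},\ h(\pi)\ge h_0}M^{-h(\pi)}\le2(bk)^{12h_0+8b}M^{-h_0}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:euler}, the sum of $(\text{length}-2)$ over the cycles of $\pi\gamma$ is at most $2h$. By admissibility, a fixed point of $\pi\gamma$ is the last position of a word, so there are at most $b$ fixed points. Hence at most $3(2h+b)$ positions lie in cycles of length at least three. Call them exceptional.

Every other position $x$ satisfies $\pi\gamma\pi\gamma x=x$, that is, $\pi(\gamma x)=\gamma^{-1}\pi(x)$. Thus $\pi$ is determined by its values at the first position of each trace and at the successors of the exceptional positions. These data form a list of at most $6h+4b$ ordered pairs of positions. Allowing repetitions in the list gives the stated count, and \eqref{eq:tail} follows by summing a geometric series.
\end{proof}

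\section{The Gram matrix of Wick words}\label{sec:gram}

Let $\G=[\tr(W_u^*W_v)]_{|u|,|v|\le k}$. This matrix is singular once $n^k>M^2$. We show that it stays close to the identity almost up to that point.

\begin{proposition}[Near-orthogonality]\label{prop:gram}
Let $M$ exceed a universal constant, let $n\ge2$ and $k\ge1$, and suppose that $\tau=n^k/M^2\le1$. With probability at least $1-M^{-2}$,
\[
\|\G-I\|\le(\log M)^{82}\sqrt\tau .
\]
\end{proposition}

\begin{proof}
Let $p=2\lceil\log M\rceil$. With $w_0=w_p$,
\[
\E\Tr(\G-I)^p=\sum_{w_1,\ldots,w_p}\E\prod_{r=1}^p\bigl(\tr(W_{w_{r-1}}^*W_{w_r})-\delta_{w_{r-1},w_r}\bigr).
\]
Fix the lengths of the words, for which there are $(k+1)^p$ choices. Each trace consists of a left word and a right word. An admissible noncrossing pairing of one trace has no pair inside a word. It is therefore the mirror pairing, and it contributes $\delta_{w_{r-1},w_r}$. By inclusion--exclusion, the chosen lengths contribute
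\[
\sum_\pi n^{\ell(\pi)}M^{-h(\pi)},
\]
where $\pi$ runs over the admissible pairings in which no trace is paired entirely with itself without crossings. (If some trace is empty, the sum is empty.) Here $\ell(\pi)$ counts the loops formed by the pairs of $\pi$ together with the \emph{links}, which join the two copies of each position of each $w_r$. We claim that every such $\pi$ satisfies
\begin{equation}\label{eq:power}
n^{\ell(\pi)}M^{-h(\pi)}\le n^k\tau^{p/2}.
\end{equation}
A position is \emph{forward} if its partner lies in a later trace, and \emph{backward} if its partner lies in an earlier trace. In either case it is \emph{external}.

We first bound $\ell(\pi)$. Define a \emph{turn} to be a backward position of a left word, a forward position of a right word, or a pair inside one word. Let $a_r$ be the number of turns in trace $r$. At most $k$ loops use a link of $w_p$. Every other loop visits at least two traces, and it contains a turn in both the first and the last trace that it visits. Hence
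\begin{equation}\label{eq:letters}
\ell(\pi)\le k+\frac12\sum_ra_r.
\end{equation}

We next bound $h(\pi)$. Remove all pairs with both ends in trace $r$. Suppose this takes $g_r$ mergers and leaves $t_r$ nonempty traces, all of which keep the label $r$. Write $\pi'$ and $\gamma'$ for the pairing and the successor map that remain after this is done for every $r$. Call a corner $(x,\gamma'x)$ \emph{mixed} if one of its positions is forward and the other is backward. The number $\mu_r$ of mixed corners with label $r$ is even.

View a cycle of $\pi'\gamma'$ as a cycle of corners. It enters $(x,\gamma'x)$ from the trace of the partner of $x$, and it leaves for the trace of the partner of $\gamma'x$. So it has an unmixed corner at its smallest label and another at its largest label. There are $2|\pi'|$ corners in all, so there are at most $|\pi'|-\frac12\sum_r\mu_r$ cycles. By \eqref{eq:euler},
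\begin{equation}\label{eq:indices}
h(\pi)\ge\sum_rh_r,\qquad h_r:=2g_r+t_r+\mu_r/2\in\{0,1,2,\ldots\}.
\end{equation}

By \eqref{eq:letters} and \eqref{eq:indices}, the claim follows once we show that $n^{a_r/2}M^{-h_r}\le\sqrt\tau$ for every $r$. The case $h_r=0$ is that of a trace paired with itself without crossings, which is excluded. If $h_r\ge2$, then $a_r\le2k$ gives the bound $\tau\le\sqrt\tau$.

Suppose that $h_r=1$, so that $g_r=0$, $t_r=1$ and $\mu_r=0$. We must show $a_r\le k$, and it suffices to show that all turns of trace $r$ lie in one word. The external positions are all forward or all backward, which settles the case in which no pair lies inside a word. Otherwise, choose a shortest pair inside some word. By admissibility it encloses at least one position. Since the pairs within the trace do not cross, all the enclosed positions are external. Removing the pair separates them from the rest of the trace, and no merger follows. As $t_r=1$, this word contains all the external positions. The other word then has no external position and, by the same argument, no pair inside it. This proves \eqref{eq:power}.

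Now apply Lemma~\ref{lem:count} with $b=2p$. Since $k\le2\log_2M$, we have $2(2pk)^{12}\le M$ for large $M$. For $h(\pi)<2p$, use \eqref{eq:power}. For $h(\pi)\ge2p$, use \eqref{eq:tail} and $n^{\ell(\pi)}\le n^{pk}=\tau^pM^{2p}$. This gives
\[
\E\Tr(\G-I)^p\le(k+1)^p(2p+2)(2pk)^{40p}\,n^k\tau^{p/2}.
\]
The $p$th root of the right side is $O((\log M)^{81}\sqrt\tau)$, and Markov's inequality completes the proof.
\end{proof}

\section{The lower estimate}\label{sec:lower}

Proposition~\ref{prop:gram} places a nearly isometric copy of $\F_k$ inside $M_M(\C)$. It remains to see how much of the free edge is visible on $\F_k$. We use a standard isometry from the theory of Cuntz algebras, with Fej\'er's extremal weights.

\begin{lemma}[Truncating the Fock space]\label{lem:truncate}
Let $n\ge2$, let $y=A(s)$, and let $y_j$ be the compression of $y$ to $\C^N\otimes\F_j$. Then
\[
\lmax(y_j)\ge\|y\|\cos\frac{\pi}{j+2}.
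\]
\end{lemma}

\begin{proof}
On $\mathcal K=\ell^2(\{1,\ldots,n\}^{\mathbb N})$, let $S_i$ be the isometry that prepends the letter $i$. Then $\sum_{|w|=m}S_wS_w^*=I$ for every $m$. Take $c_m$ proportional to $\sin\frac{(m+1)\pi}{j+2}$ for $0\le m\le j$, with $\sum_mc_m^2=1$. Then $\sum_{m<j}c_mc_{m+1}=\cos\frac{\pi}{j+2}$. The map
\[
V\xi=\sum_{|w|\le j}c_{|w|}\,e_w\otimes S_w^*\xi
\]
is an isometry from $\mathcal K$ into $\F_j\otimes\mathcal K$, and $V^*(l_i\otimes I)V=\cos\frac{\pi}{j+2}\,S_i$.

Let $J:\F\to\mathcal K$ send $e_w$ to the basis vector of the infinite word $w2111\cdots$. It is an isometry with $S_iJ=Jl_i$. Hence $(VJ)^*(s_i\otimes I)VJ=\cos\frac{\pi}{j+2}\,s_i$. Thus $\cos\frac{\pi}{j+2}\,y$ is a compression of $y_j\otimes I$, and the lemma follows because $\lmax(y)=\|y\|$.
\end{proof}

\lowerprop*

\begin{proof}
Work on the event $\|\G-I\|\le\delta$, which does not involve the coefficients. Take any Hermitian family with $\|y\|=1$, where $y=A(s)$. Define
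\[
\Gamma:\C^N\otimes\F_k\to\C^N\otimes L^2(M_M(\C),\tr),\qquad \Gamma(v\otimes e_w)=v\otimes W_w .
\]
Then $\|\Gamma^*\Gamma-I\|\le\delta$. Let $A(X)$ act on the target space by left multiplication, which does not change its spectrum. By \eqref{eq:wickrec},
\[
A(X)\Gamma\xi=\Gamma y\xi\qquad\text{for }\xi\in\C^N\otimes\F_{k-1}.
\]

For the edge, let $\xi$ be a unit top eigenvector of $y_{k-1}$, and put $a=\cos\frac{\pi}{k+1}\in[0,1]$. By Lemma~\ref{lem:truncate}, $\ip{\Gamma\xi}{A(X)\Gamma\xi}\ge a-\delta$. Also $1-\delta\le\|\Gamma\xi\|^2\le1+\delta$. Since $\delta\le1/2$, the Rayleigh quotient is at least $a-2\delta$, whatever the sign of $a-\delta$.

For the norm, note that $y_k$ exchanges the even and the odd levels. Its norm is therefore attained at a unit vector $\xi$ supported on the levels with the parity of $k-1$. This vector lies in $\C^N\otimes\F_{k-1}$, so
\[
\|A(X)\|\ge\frac{\|\Gamma y\xi\|}{\|\Gamma\xi\|}\ge\sqrt{\frac{1-\delta}{1+\delta}}\,\|y_k\|\ge\cos\frac{\pi}{k+2}-\delta.\qedhere
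\]
\end{proof}

\section{The Moore-type bound}\label{sec:moore}

We now let the coefficients themselves act on $\F$, and we delete from $\F$ a subspace determined by $X$. The deletion makes a certain shift operator nilpotent, while it hardly affects the free model.

Haagerup and de la Harpe~\cite{HdlH} proved that a contraction with $T^q=0$ has numerical radius at most $\cos\frac{\pi}{q+1}$. We need a version with a remainder, and include its short proof; see~\cite{BaCa} for related inequalities.

\begin{lemma}[Haagerup--de la Harpe inequality with a remainder]\label{lem:nil}
Let $T$ be a contraction and let $q\ge1$. For every unit vector $\xi$,
\[
|\ip\xi{T\xi}|\le\cos\frac{\pi}{q+1}+\|T^{*q}\xi\|.
\]
Consequently, $T+T^*-\Lambda T^qT^{*q}\preceq2\cos\frac{\pi}{q+1}+\Lambda^{-1}$ for every $\Lambda>0$.
\end{lemma}

\begin{proof}
Put $\xi_j=(I-TT^*)^{1/2}T^{*j}\xi$. Telescoping gives $\sum_{j=0}^{q-1}\|\xi_j\|^2\le1$ and
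\[
\ip\xi{T^*\xi}=\sum_{j=0}^{q-2}\ip{\xi_j}{\xi_{j+1}}+\ip{T^{*(q-1)}\xi}{T^{*q}\xi}.
\]
The adjacency matrix of a path with $q$ vertices has norm $2\cos\frac{\pi}{q+1}$, which proves the first assertion. The second follows from $2x-\Lambda x^2\le\Lambda^{-1}$.
\end{proof}

On the free side, we test against the unit vectors
\begin{equation}\label{eq:psi}
\psi_L=\frac1{\sqrt L}\sum_{j=0}^{L-1}\Omega_j,\qquad
\Omega_j=n^{-j/2}\sum_{|w|=j}e_w\otimes e_w\in\F\otimes\F .
\end{equation}
In terms of \eqref{eq:dual}, this amounts to choosing the density matrix that spreads mass $1/L$ uniformly over each of the first $L$ levels. Such superpositions resemble the embezzling states of van Dam and Hayden~\cite{vDH}.

Let $K=n^{-1/2}\sum_is_i\otimes s_i$. The operator $n^{-1/2}\sum_il_i\otimes l_i$ is an isometry that sends $\Omega_j$ to $\Omega_{j+1}$. The operator $\sum_il_i\otimes l_i^*$ is a contraction that changes the difference between the levels of the two factors. Therefore
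\begin{equation}\label{eq:K}
\|K\|\le4,\qquad \ip{\psi_L}{K\psi_L}=2-2/L .
\end{equation}

To obtain positive coefficients, put $D_i=n^{-1/4}I+n^{1/4}l_il_i^*$. Since the projections $l_il_i^*$ are mutually orthogonal,
\begin{equation}\label{eq:positive}
s_i+D_i=(n^{-1/8}I+n^{1/8}l_i)(n^{-1/8}I+n^{1/8}l_i)^*\succeq0,\qquad
\Bigl\|\frac1{\sqrt n}\sum_iD_i\otimes X_i\Bigr\|\le2\beta n^{-1/4}.
\end{equation}
Call a vector of $\F\otimes\F$ \emph{balanced} if it is supported on pairs of words of equal length. If $D$ preserves levels, then
\begin{equation}\label{eq:balanced}
\ip\psi{(D\otimes s_i)\psi}=0\qquad\text{for every balanced }\psi .
\end{equation}

\mooreprop*

\begin{proof}
Let $T=n^{-1/2}\sum_il_i\otimes X_i$, so that $\|T\|=\nu$. Let $R\subset(\C^n)^{\otimes q}$ be the span of the vectors
\[
\sum_{|w|=q}(X_w)_{ab}\,e_w,\qquad1\le a,b\le M.
\]
This is the space of matrix product vectors of $X$, as in~\cite{FNW}, and its dimension is at most $M^2$. Let $P$ be the projection of $\F$ onto the orthogonal complement of $R\otimes\F$. It preserves levels. Define
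\[
A_i=n^{-1/2}Ps_iP.
\]

The range of $T^q=n^{-q/2}\sum_{|w|=q}l_w\otimes X_w$ lies in $R\otimes\F\otimes\C^M$. Hence $T^{*q}$ vanishes on $P\F\otimes\C^M$. Since $A(X)$ is the compression of $T+T^*$ to this space, Lemma~\ref{lem:nil} gives
\[
\|A(X)\|\le2\nu\cos\frac{\pi}{q+1}.
\]

On the other hand, $R\otimes\F$ occupies a fraction at most $\delta^2$ of the dimension of each level. So $\psi'=(P\otimes I)\psi_L$ satisfies $\|\psi'-\psi_L\|\le\delta$. By \eqref{eq:K},
\[
\ip{\psi_L}{A(s)\psi_L}=\ip{\psi'}{K\psi'}\ge2-2/L-8\delta.
\]
Apply \eqref{eq:test} and let $L\to\infty$ to get the first bound.

For the second, take $A_i=n^{-1/2}P(s_i+D_i)P$. By \eqref{eq:positive}, these coefficients are positive semidefinite, and $\|A(X)\|$ increases by at most $2\beta n^{-1/4}$. By \eqref{eq:balanced}, $\ip{\psi_L}{A(s)\psi_L}$ does not change.
\end{proof}

\begin{remark}[Unitary matrices]\label{rem:unitary}
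Let $X_1,\ldots,X_n$ be arbitrary $M\times M$ unitaries, with $n\ge2$, and put $a_i=n^{-1/2}Pl_iP$. The same proof shows that $\sum_i(a_i\otimes X_i+a_i^*\otimes X_i^*)$ has norm at most $2\cos\frac{\pi}{q+1}$. With free Haar unitaries in place of the $X_i$, the norm is at least $2-8\delta$: read the second factor in \eqref{eq:psi} as a positive word in the free group. Now take $q=\lceil3\log M/\log n\rceil$. It follows that, for fixed $n$, no version of \cite[Theorem~1.8]{BC} that holds simultaneously for all coefficients can have relative error $o((\log M)^{-2})$.
\end{remark}

\section{The right edge and proof of the main theorem}\label{sec:edge}

When $n^k\ll M^2$, we cannot afford to delete the range of $T^k$. For the right edge, however, it is enough to add a large negative term on that range. We produce such a term from GUE matrices that are not used in $T$.

We use the following bound~\cite[Theorem~4.1]{Tropp}. If $B_j$ are Hermitian $d\times d$ matrices and $g_j$ are independent standard Gaussians or independent random signs, then
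\begin{equation}\label{eq:tropp}
\mathbb P\Bigl\{\Bigl\|\sum_jg_jB_j\Bigr\|\ge t\Bigr\}\le2d\exp\Bigl(-\frac{t^2}{2\|\sum_jB_j^2\|}\Bigr).
\end{equation}

\begin{proposition}[Lowering the edge by one step]\label{prop:edge}
Fix integers $k\ge1$ and $L\ge2$, and fix $\varepsilon>0$. Suppose that the integers $m,n$ satisfy
\[
m\to\infty,\qquad 2m\le n\le M^2,\qquad m^k\le M^{2-\varepsilon},\qquad m^kn\ge M^{2+\varepsilon}.
\]
There are positive semidefinite matrices $A_1,\ldots,A_n$ of size $1+m+\cdots+m^{L-1}$, depending on $X$, such that
\[
\|A(s)\|\ge2-\frac2L,\qquad \lmax(A(X))\le2\cos\frac{\pi}{k+1}+o_{\mathrm P}(1).
\]
\end{proposition}

\begin{proof}
The coefficients will act on the Fock space over the first $m$ letters, and all words below use only these letters. Put
\[
T=m^{-1/2}\sum_{i\le m}l_i\otimes X_i,\qquad
V_j=m^{-j/2}\sum_{|u|=j}l_u\otimes W_u,\qquad
\tau=\frac{m^k}{M^2},\qquad\Lambda=\log m .
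\]
Condition on $X_1,\ldots,X_m$. With high probability this tuple satisfies \eqref{eq:gue}, with $m$ in place of $n$, and its Gram matrix satisfies $\|\G\|\le2$ by Proposition~\ref{prop:gram}. Assume that both hold, and write $\E'$ for expectation over the remaining matrices.

By \eqref{eq:wickrec}, $V_1=T$ and
\[
V_{j+1}=TV_j-\Bigl(\frac1m\sum_{i\le m}l_i^2\otimes I\Bigr)V_{j-1}.
\]
The operator in parentheses has norm $m^{-1/2}$, and $\|T\|\le1+O(m^{-1/2})$. Hence $\|V_k-T^k\|=O(m^{-1/2})$. Lemma~\ref{lem:nil}, applied to $T/\max\{1,\|T\|\}$, gives
\begin{equation}\label{eq:penalty}
T+T^*-\Lambda V_kV_k^*\preceq2\cos\frac{\pi}{k+1}+o(1).
\end{equation}

For $i>m$, define the self-adjoint operator
\[
F_i=\sum_{|u|=|v|=k}\tr(W_uW_v^*X_i)\,l_ul_v^* .
\]
It preserves levels, and it is an $m^k\times m^k$ matrix acting on the first $k$ letters. The identity $\E'[\tr(YX_i)X_i]=M^{-2}Y$ gives
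\[
\E'[F_i\otimes X_i]=\tau V_kV_k^*,\qquad
\E'F_i^2=M^{-2}\Bigl[\tr\Bigl(W_u\sum_{|v|=k}W_v^*W_v\,W_{u'}^*\Bigr)\Bigr]_{u,u'} .
\]
Since $\sum_{|v|=k}W_v^*W_v\preceq m^k\|V_k\|^2$, we have $\|\E'F_i^2\|\le\tau\|V_k\|^2\|\G\|=O(\tau)$.

Each $F_i$ is a centered Gaussian matrix. By \eqref{eq:tropp} and a union bound, $f=\max_{i>m}\|F_i\|$ satisfies $\E'f^2=O(\tau\log M)$. The matrices $F_i\otimes X_i$ are conditionally independent and have size $m^kM\le M^3$. Symmetrization, \eqref{eq:tropp} and the Cauchy--Schwarz inequality therefore give
\[
\E'\Bigl\|\sum_{i>m}F_i\otimes X_i-(n-m)\tau V_kV_k^*\Bigr\|
=O\Bigl(\sqrt{n\log M}\;\E'\bigl[f\max_{i>m}\|X_i\|\bigr]\Bigr)
=O(\sqrt{n\tau}\log M).
\]

Now define positive semidefinite operators by
\[
A_i=m^{-1/2}(s_i+D_i)\quad(i\le m),\qquad
A_i=\frac{\Lambda}{(n-m)\tau}\,(fI-F_i)\quad(i>m),
\]
where $D_i$ is as in \eqref{eq:positive}, with $m$ in place of $n$. Since $\|\sum_{i>m}X_i\|=O_{\mathrm P}(\sqrt n)$,
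\[
\bigl\|A(X)-(T+T^*-\Lambda V_kV_k^*)\bigr\|=O(m^{-1/4})+O_{\mathrm P}\Bigl(\frac{\Lambda\log M}{\sqrt{n\tau}}\Bigr).
\]
The right side is $o_{\mathrm P}(1)$ because $n\tau\ge M^\varepsilon$. Together with \eqref{eq:penalty}, this bounds $\lmax(A(X))$.

Finally, form $\psi_L$ with the first $m$ letters. By \eqref{eq:K} and \eqref{eq:balanced}, $\ip{\psi_L}{A(s)\psi_L}=2-2/L$. Compress the coefficients to the first $L$ levels.
\end{proof}

\mainthm*

\begin{proof}
For some $\varepsilon>0$ and all large $M$, we have $n^k\le M^{2-2\varepsilon}$ and $n^{k+1}\ge M^{2+2\varepsilon}$. Proposition~\ref{prop:lower} gives the required lower bounds on $\theta_+$ and $\theta_*$. Proposition~\ref{prop:moore} with $q=k+1$, together with \eqref{eq:gue}, gives $\theta_*^{\psd}\le\cos\frac{\pi}{k+2}+o_{\mathrm P}(1)$. Proposition~\ref{prop:edge} with $m=\lfloor n/2\rfloor$ gives
\[
\theta_+^{\psd}\le\frac{L}{L-1}\cos\frac{\pi}{k+1}+o_{\mathrm P}(1)
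\]
for every fixed $L$. Since $\theta_+\le\theta_+^{\psd}$ and $\theta_*\le\theta_*^{\psd}$, all four limits follow.
\end{proof}

For any fixed accuracy, these examples have size at most $n^L$ with $L$ fixed, which is polynomial in $M$. On the first step they can even be taken smaller than $M$.

\begin{example}[Positive coefficients with $N=o(M)$]
Let $n=M^{\alpha+o(1)}$ with $1<\alpha<2$, and choose $a\in(2-\alpha,1)$. Apply Proposition~\ref{prop:edge} with $k=1$, $L=2$ and $m=\lceil M^a\rceil$. It gives positive semidefinite coefficients of size $N=m+1=o(M)$, depending on $X$, with $A_0=0$ and
\[
\rho_+\ge1,\qquad\lmax(H_M)\le o_{\mathrm P}(1).
\]
\end{example}

\section{The logarithmic rate}\label{sec:log}

For bounded $n$, the errors $\nu-1$ and $n^{-1/4}$ in Proposition~\ref{prop:moore} are too large. We use instead a fixed positive family whose covariance map is unital and strictly contracts the Hilbert--Schmidt norm $\|\cdot\|_2$. Only $A_0$ will depend on $X$. The existence of such a family rests on the familiar relation between almost central Hilbert--Schmidt operators and traces, which goes back to Connes~\cite{Connes}.

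\begin{lemma}[A strictly contracting covariance map]\label{lem:family}
There is a universal $c_0>0$ such that, for every $n\ge3$, there are operators $A_1,\ldots,A_n\succeq0$ on a Hilbert space $\HH$ with $\sum_iA_i^2=I$ and
\[
\|\eta(Z)\|_2\le n^{-c_0}\|Z\|_2\qquad\text{for every Hilbert--Schmidt }Z .
\]
\end{lemma}

\begin{proof}
First let $n=3$. Take isometries $S_1,S_2$ on a Hilbert space $\mathcal K$ with $S_1S_1^*+S_2S_2^*=I$. On $\C^4\otimes\mathcal K$, put
\[
A_1=\frac18\operatorname{diag}(I,2I,3I,4I),\qquad
A_2=\frac18\begin{pmatrix}3I&I&S_1&S_2\\I&3I&I&0\\S_1^*&I&3I&I\\S_2^*&0&I&3I\end{pmatrix},\qquad
A_3=(I-A_1^2-A_2^2)^{1/2}.
\]
We have $0\preceq A_1\preceq1/2$ and $0\preceq A_2\preceq3/4$, so $A_3$ is well defined. The algebra generated by $A_1$ and $A_2$ contains the diagonal matrix units, hence all the matrix units, and hence $I\otimes S_1$ and $I\otimes S_2$. It therefore has no tracial state.

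The map $\eta$ is a positive operator on the Hilbert--Schmidt class, and
\[
\|Z\|_2^2-\Tr(Z^*\eta(Z))=\frac12\sum_i\|A_iZ-ZA_i\|_2^2 .
\]
If its norm were one, there would be unit vectors $Z_j$ that asymptotically commute with every $A_i$. A limit point of the states $a\mapsto\Tr(Z_j^*aZ_j)$ would then be tracial on the algebra. So the norm is some $\varrho<1$.

For $3^r\le n<3^{r+1}$, use the $3^r$ operators $A_{i_1}\otimes\cdots\otimes A_{i_r}$, padded with zeros. Their covariance map has norm $\varrho^r$, and $r\ge\log n/(2\log3)$.
\end{proof}

Fix this family, and put $Y=A(X)$. Let $U_k$ be the Chebyshev polynomials defined by $U_0=1$, $U_1=x$ and $U_{k+1}=xU_k-U_{k-1}$. Since $\sum_iA_i^2=I$, the recurrence \eqref{eq:wickrec} gives
\[
U_k(Y)=\sum_{|w|=k}A_w\otimes W_w .
\]
For $3\le n\le M$, let $k$ be the least even integer with $n^{-c_0k}\le M^{-3}$. Then $2\le k=O(\log M/\log n)$.

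\begin{lemma}[A majorant on the coefficient space]\label{lem:majorant}
Let $C$ be a deterministic density operator of finite rank on $\HH$, possibly depending on $M$, and let $P$ be its support projection. With high probability there is a Hermitian operator $Z$ on $P\HH$ such that
\[
PU_k(Y)P\preceq Z\otimes I,\qquad\Tr(CZ)\le1 .
\]
\end{lemma}

\begin{proof}
We identify operators on $\HH$ with their ampliations to $\HH\otimes\C^M$. Let $\widehat X_w$ be the entrywise projection of $X_w$ onto the Wiener chaos of order $|w|$. When $\widehat X_w$ replaces $W_w$ in \eqref{eq:wick}, all pairs inside that word are forbidden. Put
\[
Q=\sum_{|w|=k}A_w\otimes\widehat X_w,\qquad R=U_k(Y)-Q,\qquad\widetilde Q=C^{1/4}QC^{1/4}.
\]
These operators are self-adjoint. We estimate the second moment of $\widetilde Q$ and the fourth moment of $R$.

Let $a_w=C^{1/4}A_wC^{1/4}$. Then
\[
\sum_{|w|=k}\|a_w\|_2^2=\Tr\bigl(C^{1/2}\eta^k(C^{1/2})\bigr)\le M^{-3}.
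\]
A pairing $\pi$ that contributes to $\E\Tr\tr(\widetilde Q^*\widetilde Q)$ joins one word to the other, so it defines a rearrangement $w\mapsto w^\pi$ of the letters. Its coefficient is $\sum_w\Tr(a_w^*a_{w^\pi})$, which has modulus at most $M^{-3}$ by Cauchy--Schwarz. By \eqref{eq:tail},
\begin{equation}\label{eq:Q}
\E\Tr\tr(\widetilde Q^2)\le2(2k)^{16}M^{-3}.
\end{equation}

Next, $\E\Tr(C\tr(R^4))$ is a sum over the admissible pairings of four words in one trace that have a pair inside every word. The coefficient of $\pi$ is $\Tr(CA_\pi)$, where $A_\pi$ is the sum of $A_{i_1}\cdots A_{i_{4k}}$ over the indices that are constant on pairs. As in~\cite{HT99,Buchholz}, we have $\|A_\pi\|\le1$. Indeed, give each pair its own tensor factor $\C^n$. Then $A_\pi$ is a product of ampliations of the isometry $\xi\mapsto\sum_iA_i\xi\otimes e_i$ and of its adjoint.

Each of these pairings has $h(\pi)\ge4$. To see this, remove one pair inside each word. These four splits create four nonempty inner traces and one outer trace. Consider a connected component of the remaining pairing that contains $j\ge1$ inner traces. If it contains at least two traces, it needs at least $\max\{1,j-1\}$ mergers. If it is a single inner trace, then its pairing has a crossing, by admissibility, and it needs a merger. In both cases it needs at least $j/2$ mergers, so there are at least two mergers in total. By \eqref{eq:tail},
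\begin{equation}\label{eq:R}
\E\Tr\bigl(C\tr(R^4)\bigr)\le2(4k)^{80}M^{-4}.
\end{equation}

Every $B\succeq0$ satisfies $B\preceq M^2\tr(B)\otimes I$. This holds because $\tr(B)\otimes I$ is the average of the conjugates of $B$ by the $M^2$ Weyl unitaries, one of which is the identity. By operator monotonicity of the square root, and by the scalar inequality $x\le\frac12+8x^4$,
\[
\widetilde Q\preceq M\bigl(\tr(\widetilde Q^2)\bigr)^{1/2}\otimes I,\qquad
R\preceq\tfrac12I+8M^2\tr(R^4)\otimes I .
\]
Hence $PU_k(Y)P\preceq Z\otimes I$, where, with inverses taken on $P\HH$,
\[
Z=\tfrac12P+M\,C^{-1/4}\bigl(\tr(\widetilde Q^2)\bigr)^{1/2}C^{-1/4}+8M^2P\tr(R^4)P .
\]
By Cauchy--Schwarz,
\[
0\le\Tr(CZ)-\tfrac12\le M\bigl(\Tr\tr(\widetilde Q^2)\bigr)^{1/2}+8M^2\Tr\bigl(C\tr(R^4)\bigr).
\]
The expectation of the right side tends to zero by \eqref{eq:Q} and \eqref{eq:R}, since $k=O(\log M)$. Markov's inequality finishes the proof.
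\end{proof}

It remains to compare $Y$ with $U_k(Y)$. We do this with a tangent line, in the spirit of the linear programming bounds for regular graphs~\cite{Nozaki}.

\logthm*

\begin{proof}
Write $\alpha=\log n/\log M$, and keep the family and the integer $k$ chosen above. Put $d=U_k'(2)=k(k+1)(k+2)/6$. The polynomial $U_k$ is even and has $U_k(2)=k+1$. Moreover $|U_k'|\le d$ on $[-2,2]$ and $U_k'\ge d$ on $[2,\infty)$. Therefore $U_k(x)\ge k+1+d(|x|-2)$ for all real $x$, and
\begin{equation}\label{eq:tangent}
\pm Y\preceq2-\frac{k+1}d+\frac{U_k(Y)}d .
\end{equation}

The operator $V=\sum_iA_i\otimes l_i$ is an isometry, and $A(s)=V+V^*$. Fix a unit vector $\xi\in\HH$, and put
\[
\psi=(2d)^{-1/2}\sum_{j=0}^{2d-1}V^j(\xi\otimes e_\emptyset).
\]
This is a unit vector with $\ip\psi{A(s)\psi}=2-1/d$. Its reduced density operator $C$ on $\HH$ is deterministic and has finite rank. Take $P$ and $Z$ from Lemma~\ref{lem:majorant}, and put $A_0=-Z/d$. By \eqref{eq:tangent},
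\[
A_0\otimes I\pm\sum_iPA_iP\otimes X_i\preceq2-\frac{k+1}d .
\]
The number $t=\theta_*^{\psd}$ for the tuple $(X_i)$ equals $\theta_+^{\psd}$ for the tuple $(X_i\oplus(-X_i))$. Apply Lemma~\ref{lem:drift} to the latter tuple, and test the free operator on $\psi$. We obtain
\[
2-\frac{k+1}d\ge-\frac1d+t\Bigl(2-\frac1d\Bigr).
\]
Hence $1-t\ge\frac{k-1}{2d}\ge\frac1{2k^2}\ge c\alpha^2$. This proves the lower bound on $1-\theta$ for all four quantities.

For the upper bound, apply Proposition~\ref{prop:lower} with $\lfloor3/(2\alpha)\rfloor\ge1$ in place of $k$. Then $\delta\le(\log M)^{82}M^{-1/4}=o(\alpha^2)$, and with high probability
\[
1-\theta_+\le\frac{\pi^2}2\Bigl(\frac{2\alpha}3\Bigr)^2+2\delta\le3\alpha^2 .
\]

Finally, suppose that $(\log M)^8\le n=M^{o(1)}$. Then $\alpha\to0$ and $n^{-1/4}=o(\alpha^2)$. Fix $\varepsilon\in(0,1)$. Apply Proposition~\ref{prop:lower} with $\lfloor(2-\varepsilon)/\alpha\rfloor$ in place of $k$, and Proposition~\ref{prop:moore} with $q=\lceil(2+\varepsilon)/\alpha\rceil$. In both cases $\delta\le M^{-\varepsilon/2+o(1)}=o(\alpha^2)$. By \eqref{eq:gue}, with high probability,
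\[
\frac{\pi^2}{2(2+\varepsilon)^2}-o(1)\le\frac{1-\theta_*^{\psd}}{\alpha^2}\le\frac{1-\theta_+}{\alpha^2}\le\frac{\pi^2}{2(2-\varepsilon)^2}+o(1).
\]
Letting $\varepsilon\downarrow0$ gives the constant $\pi^2/8$.
\end{proof}

Three cases are not settled by these arguments. We do not identify the limits at the critical exponents $\alpha=2/k$. For fixed $n\ge3$ we obtain the order of the loss, but not its constant. For $n=2$, Proposition~\ref{prop:lower} still bounds the loss by $O((\log M)^{-2})$, but we have no matching example, because Lemma~\ref{lem:family} uses three coefficients.

\begin{thebibliography}{99}

\bibitem{BaCa} C.~Badea and G.~Cassier. Constrained von Neumann inequalities. \emph{Adv. Math.} 166 (2002), 260--297.

\bibitem{BCSvH} A.~S. Bandeira, G.~Cipolloni, D.~Schr\"oder and R.~van Handel. Matrix concentration inequalities and free probability II. Two-sided bounds and applications. \emph{Commun. Amer. Math. Soc.} 6 (2026), 896--946.

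\bibitem{BKNPW} A.~S. Bandeira, D.~Kunisky, P.~Nizi\'c-Nikolac, L.~Pesenti and R.~Wang. Matrix concentration and equivalent operators on Fock spaces. arXiv:2610.01982, 2026.

\bibitem{BC} C.~Bordenave and B.~Collins. Norm of matrix-valued polynomials in random unitaries and permutations. arXiv:2304.05714, version of January 2024.

\bibitem{Buchholz} A.~Buchholz. Operator Khintchine inequality in non-commutative probability. \emph{Math. Ann.} 319 (2001), 1--16.

\bibitem{CGVvH} C.-F. Chen, J.~Garza-Vargas and R.~van Handel. A new approach to strong convergence II. The classical ensembles. arXiv:2412.00593.

\bibitem{CY} B.~Collins and Y.~Yamagishi. A Sudakov--Fernique proof of Lehner-type edge bounds for matrix-valued GUE sums. arXiv:2606.21137, 2026.

\bibitem{Connes} A.~Connes. Classification of injective factors. \emph{Ann. of Math.} 104 (1976), 73--115.

\bibitem{vDH} W.~van Dam and P.~Hayden. Universal entanglement transformations without communication. \emph{Phys. Rev. A} 67 (2003), 060302.

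\bibitem{FNW} M.~Fannes, B.~Nachtergaele and R.~F. Werner. Finitely correlated states on quantum spin chains. \emph{Comm. Math. Phys.} 144 (1992), 443--490.

\bibitem{FS} O.~N. Feldheim and S.~Sodin. A universality result for the smallest eigenvalues of certain sample covariance matrices. \emph{Geom. Funct. Anal.} 20 (2010), 88--123.

\bibitem{GS} M.~Gerhold and O.~M. Shalit. On the matrix range of random matrices. arXiv:1911.12102.

\bibitem{HdlH} U.~Haagerup and P.~de la Harpe. The numerical radius of a nilpotent operator on a Hilbert space. \emph{Proc. Amer. Math. Soc.} 115 (1992), 371--379.

\bibitem{HT99} U.~Haagerup and S.~Thorbj\o rnsen. Random matrices and $K$-theory for exact $C^*$-algebras. \emph{Doc. Math.} 4 (1999), 341--450.

\bibitem{HT05} U.~Haagerup and S.~Thorbj\o rnsen. A new application of random matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group. \emph{Ann. of Math.} 162 (2005), 711--775.

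\bibitem{Lehner} F.~Lehner. Computing norms of free operators with matrix coefficients. \emph{Amer. J. Math.} 121 (1999), 453--486.

\bibitem{MS} J.~A. Mingo and R.~Speicher. \emph{Free Probability and Random Matrices}. Springer, 2017.

\bibitem{Nozaki} H.~Nozaki. Linear programming bounds for regular graphs. \emph{Graphs Combin.} 31 (2015), 1973--1984.

\bibitem{Pisier} G.~Pisier. Random matrices and subexponential operator spaces. \emph{Israel J. Math.} 203 (2014), 223--273.

\bibitem{Stojnic} M.~Stojnic. An RDT based confirmation of Lehner's formula for Kronecker--Gaussian matrices. arXiv:2607.26551, 2026.

\bibitem{Tropp} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12 (2012), 389--434.

\bibitem{Voi} D.~Voiculescu. Limit laws for random matrices and free products. \emph{Invent. Math.} 104 (1991), 201--220.

\end{thebibliography}

\end{document}
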